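# Multirate Relaxed Viscosity Methods with Regularization: Strong Convergence with Optimal Evaluation Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit relaxed viscosity method with regularization in a Hilbert space. It converges strongly to a common solution, assumed to exist, of a smooth convex minimization problem, a monotone equilibrium problem, and the fixed point problems of a strict pseudocontraction and finitely many nonexpansive mappings. Each operator may be evaluated at its own frequency. If the numbers of evaluations at least double at each iteration, then $K_0$ gradient evaluations give an objective error $o(K_0^{-2})$ and $K_i$ evaluations of the $i$th mapping give a residual $o(K_i^{-1/2})$, all at the same point. For a fixed number of mappings, these exponents are worst-case optimal among deterministic methods in infinite dimensions, already when the constraint set is a half-space. We also determine the optimal orders of the evaluation counts without a constraint set; they differ for at most one mapping.

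## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $\zeta\in[0,1)$, we call $T:C\to C$ a $\zeta$-strict pseudocontraction when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\zeta\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{1}$$

The case $\zeta=0$ is that of nonexpansive mappings.

Let $f:C\to\mathbf R$ be convex and differentiable with an $L$-Lipschitz gradient, $L>0$. We write $f^*$ for the optimal value and $\Gamma$ for the solution set of

$$\min_{x\in C}f(x). \tag{2}$$

The gradient-projection algorithm for (2) need not converge in norm [1]. Tikhonov regularization and Moudafi's viscosity method [2] are the two standard remedies.

For bifunctions $F,h:C\times C\to\mathbf R$, let $\mathrm{EP}(F,h)$ be the set of $x\in C$ with $F(x,y)+h(x,y)\ge0$ for all $y\in C$. Given also a strict pseudocontraction $T$ and nonexpansive mappings $S_1,\dots,S_N:C\to C$, we assume that

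$$\Omega:=\Gamma\cap \mathrm{EP}(F,h)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\ne\emptyset. \tag{3}$$

Building on [3], Ceng, Xu, and Wen [4, Theorems 27 and 28] proved that a relaxed viscosity scheme with regularization, driven by a contraction $Q$, converges strongly to the point $x^*\in\Omega$ determined by

$$\langle Qx^*-x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega. \tag{4}$$

Their theorems restrict the variation of the parameters and give no rate.

Several later developments bear on this result. Variation conditions can be removed from schemes of this kind [5, 6], and Sulaver [6] obtains rates under a Hölder error bound. For a single nonexpansive mapping, viscosity and Halpern iterations have residual $O(1/n)$ [7, 8], which is optimal [9]. For problem (2) alone, strong convergence has been combined with Nesterov's acceleration [10]: see [11] for continuous time, [12] for rates $O(n^{-p})$ with $p<2$, and [13, 14] for the critical regularization scale. These accelerated results do not cover the other requirements in (3). Finally, sliding methods [15–17] evaluate the terms of a sum at different frequencies. In the merely monotone case they bound a gap function of the sum, rather than the individual residuals or the distance to a selected solution.

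Our purpose is to reach the limit (4), under the assumptions of [4] on the data, at an optimal cost in every operator simultaneously. Theorem 8 proves strong convergence of a scheme in which the user prescribes how often each operator is evaluated. When these numbers at least double at each iteration, Corollary 9 gives a single sequence $y_n\to x^*$ with

$$f(y_n)-f^*=o\big(K_{n,0}^{-2}\big),\qquad \|y_n-S_iy_n\|=o\big(K_{n,i}^{-1/2}\big), \tag{5}$$

and likewise for $T$ and the equilibrium resolvent. Here $K_{n,0}$ and $K_{n,i}$ count the evaluations of $\nabla f$ and $S_i$ made so far. No error bound or relation between the counts is assumed, and explicit uniform bounds accompany (5). Section 4 proves matching lower bounds for deterministic methods, up to factors depending on the number of mappings.

We borrow several ideas. Separate evaluation counts come from sliding, in particular its many-operator form due to Kovalev and Borodich [17]. Old evaluations are reused as in the block methods of Combettes and Glaudin [18]. The gradient step is the Auslender–Teboulle form [19] of Nesterov's method. Our treatment of averages follows the ergodic analysis of Monteiro and Svaiter [20]. The lower bounds use the resisting oracle of Nemirovski and Yudin [21], with chain examples of the type in [9, 10].

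## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and we repeatedly use

$$2\langle c-b,c-q\rangle=\|c-q\|^2-\|b-q\|^2+\|c-b\|^2. \tag{6}$$

**Lemma 1** (see [22]). *Let $U:C\to C$ be nonexpansive.*

(i) *For $x\in H$ and $z\in C$, one has $z=P_Cx$ if and only if $\langle z-x,z-q\rangle\le0$ for all $q\in C$.*

(ii) *The mapping $A=\frac12(I-U)$ satisfies $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ on $C$.*

(iii) *The set $\mathrm{Fix}(U)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 2** (see [22]). *Put $B(x,v)=f(x)-f(v)-\langle\nabla f(v),x-v\rangle$ for $x,v\in C$. Then $0\le B(x,v)\le\frac L2\|x-v\|^2$. If $C=H$, then also $B(x,v)\ge\|\nabla f(x)-\nabla f(v)\|^2/(2L)$.*

Our standing assumptions on the bifunctions are those of [4]. Both $F$ and $h$ are monotone, vanish on the diagonal, and are convex in the second variable. Moreover, $F$ is upper hemicontinuous in the first variable and lower semicontinuous in the second, and $h$ is weakly upper semicontinuous in the first. Finally, for each $r>0$ and $x\in C$, some bounded $K\subset C$ and $\hat x\in K$ satisfy

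$$-F(\hat x,z)+h(z,\hat x)+r^{-1}\langle\hat x-z,z-x\rangle<0,\quad\forall z\in C\setminus K.$$

**Lemma 3** (see [23] and [4, Lemmas 12 and 13]). *For $r>0$ and $x\in C$, there is exactly one $z=T_rx\in C$ such that*

$$F(z,y)+h(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $T_r$ is firmly nonexpansive, $\mathrm{Fix}(T_r)=\mathrm{EP}(F,h)$, and $\|T_sx-T_rx\|\le|1-r/s|\,\|T_sx-x\|$. In particular, $\|x-T_rx\|\le2\|x-T_sx\|$ for $0<r\le s$.*

**Lemma 4** (see [24]). *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\ell_n+\varepsilon_n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$, $\limsup\ell_n\le0$, $\varepsilon_n\ge0$, and $\sum\varepsilon_n<\infty$. Then $s_n\to0$.*

## 3. Main Results

Put $m=N+2$ and, at iteration $n$,

$$U_i=S_i\quad(1\le i\le N),\qquad U_{N+1}=\zeta I+(1-\zeta)T,\qquad U_{N+2}=T_{r_n}.$$

These are nonexpansive self-mappings of $C$; for $U_{N+1}$, expand the square and use (1). The errors of a point $x\in C$ are

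$$R_0(x)=\sqrt{2(f(x)-f^*)/L},\qquad R_i(x)=\|x-U_ix\|\quad(1\le i\le m). \tag{7}$$

Note that $R_{N+1}(x)=(1-\zeta)\|x-Tx\|$.

Let $Q:C\to H$ be a $\rho$-contraction, $0\le\rho<1$, and let $x_0\in C$. Iteration $n$ uses numbers $\alpha_n\ge0$, $\beta_n\in[0,1]$, and $r_n>0$, positive weights $\omega_{n,0},\dots,\omega_{n,m}$ with sum $1$, and positive integers $k_{n,0},\dots,k_{n,m}$. It evaluates $\nabla f$ exactly $k_{n,0}$ times and $U_i$ exactly $k_{n,i}$ times. Within one iteration we usually omit the index $n$.

Each operator has its own partition of $[0,1)$ into intervals $I_{i,j}=[t_{i,j-1},t_{i,j})$, $1\le j\le k_i$, where

$$t_{0,j}=\frac{j(j+1)}{k_0(k_0+1)},\qquad t_{i,j}=\frac j{k_i}\quad(i\ge1).$$

We build a step function $z:[0,1)\to C$ from left to right. Let $c_{i,j}$ be its mean over $I_{i,j}$, let $\bar z_j$ be its mean over $[0,t_{0,j})$, and put $c_{0,0}=\bar z_0=x_n$. Define

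$$\begin{aligned}
v_j&=\frac{j-1}{j+1}\bar z_{j-1}+\frac2{j+1}c_{0,j-1},& b_{0,j}&=c_{0,j-1}-\frac j{2L}\nabla f(v_j)&&(1\le j\le k_0),\\
b_{i,1}&=x_n,& b_{i,j+1}&=\tfrac12(c_{i,j}+U_ic_{i,j})&&(i\ge1,\ 1\le j\le k_i).
\end{aligned} \tag{8}$$

For $t\in I_{i,j}$, put $b_i(t)=b_{i,j}$ and $\mu_i(t)=\omega_i/|I_{i,j}|$. Put also $w_0=c_{0,k_0}$ and $w_i=b_{i,k_i+1}$ for $i\ge1$. The scheme is

$$\begin{aligned}
z(t)&=P_C\left(\frac{x_n+\beta_nQx_n+\sum_{i=0}^m\mu_i(t)b_i(t)}{1+\alpha_n+\beta_n+\sum_{i=0}^m\mu_i(t)}\right),\\
y_n&=\int_0^1z(t)\,dt,\qquad
x_{n+1}=\frac{(1+\beta_n)y_n+\sum_{i=0}^m\omega_iw_i}{2+\beta_n}.
\end{aligned} \tag{9}$$

Here $\beta_n$ is the viscosity parameter and $\alpha_n$ is the Tikhonov parameter.

The scheme is explicit, because $b_{i,j}$ depends only on $x_n$ and the values of $z$ before time $t_{i,j-1}$. The function $z$ changes only at partition points, so all integrals are finite sums and at most $\sum_i k_i$ projections are needed. All evaluation points, as well as $y_n$ and $x_{n+1}$, lie in $C$.

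When every $k_i$ equals $1$, (9) is one regularized gradient-projection step followed by one relaxed fixed point step:

$$y_n=P_C\left(\frac{2x_n+\beta_nQx_n-\frac{\omega_0}{2L}\nabla f(x_n)}{2+\alpha_n+\beta_n}\right),\qquad
x_{n+1}=y_n-\sum_{i=1}^m\frac{\omega_i(y_n-U_iy_n)}{2(2+\beta_n)}. \tag{10}$$

We first prove three lemmas about a single iteration, writing $x=x_n$ and $y=y_n$. Put $A_i=\frac12(I-U_i)$. For $q\in C$ and $i\ge1$, let

$$d_{i,j}(q)=\|c_{i,j}-q\|^2-\|b_{i,j+1}-q\|^2=2\langle A_ic_{i,j},c_{i,j}-q\rangle-\|A_ic_{i,j}\|^2. \tag{11}$$

With $a_j=j(j+1)/(2L)$, define

$$\Delta(q)=\|y-x\|^2+\omega_0\Big[a_{k_0}(f(y)-f(q))+\sum_{j=1}^{k_0}\frac jLB(q,v_j)\Big]+\sum_{i=1}^m\omega_i\sum_{j=1}^{k_i}d_{i,j}(q). \tag{12}$$

**Lemma 5.** *For every $q\in C$,*

$$\|y-q\|^2+\sum_{i=0}^m\omega_i\|w_i-q\|^2+\Delta(q)+2\langle(\alpha+\beta)y-\beta Qx,y-q\rangle\le2\|x-q\|^2. \tag{13}$$

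*Proof.* By Lemma 1(i), at every time $t$,

$$\Big\langle (z-x)+\big((\alpha+\beta)z-\beta Qx\big)+\sum_{i=0}^m\mu_i(z-b_i),\ z-q\Big\rangle\le0. \tag{14}$$

Functions of the form $z\mapsto\langle\kappa z-b,z-q\rangle$ with $\kappa\ge0$ are convex. Integrate (14). Apply Jensen's inequality on $[0,1)$ to the first two terms, and on each $I_{i,j}$ to the $i$th term of the sum. This gives

$$\langle y-x,y-q\rangle+\langle(\alpha+\beta)y-\beta Qx,y-q\rangle+\sum_{i=0}^m\omega_i\sum_{j=1}^{k_i}\langle c_{i,j}-b_{i,j},c_{i,j}-q\rangle\le0. \tag{15}$$

For $i\ge1$, (6) and (11) yield

$$2\sum_j\langle c_{i,j}-b_{i,j},c_{i,j}-q\rangle\ge\|w_i-q\|^2-\|x-q\|^2+\sum_jd_{i,j}(q). \tag{16}$$

For $i=0$, write $c_j=c_{0,j}$, $g_j=\nabla f(v_j)$, and $\theta_j=2/(j+1)$. Since $|I_{0,j}|/t_{0,j}=\theta_j$,

$$\bar z_j=(1-\theta_j)\bar z_{j-1}+\theta_jc_j,\qquad \bar z_j-v_j=\theta_j(c_j-c_{j-1}).$$

Lemma 2 therefore gives

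$$\begin{aligned}
f(\bar z_j)&\le f(v_j)+\langle g_j,\bar z_j-v_j\rangle+\tfrac L2\theta_j^2\|c_j-c_{j-1}\|^2\\
&\le(1-\theta_j)f(\bar z_{j-1})+\theta_j\big[f(q)-B(q,v_j)+\langle g_j,c_j-q\rangle\big]+\tfrac L2\theta_j^2\|c_j-c_{j-1}\|^2.
\end{aligned}$$

We have $a_j(1-\theta_j)=a_{j-1}$, $a_j\theta_j=j/L$, and $a_jL\theta_j^2/2\le1$. Subtracting $f(q)$ and multiplying by $a_j$, we obtain

$$\begin{aligned}
&a_j(f(\bar z_j)-f(q))-a_{j-1}(f(\bar z_{j-1})-f(q))+\tfrac jLB(q,v_j)\\
&\qquad\le\tfrac jL\langle g_j,c_j-q\rangle+\|c_j-c_{j-1}\|^2\\
&\qquad=2\langle c_j-b_{0,j},c_j-q\rangle-\|c_j-q\|^2+\|c_{j-1}-q\|^2.
\end{aligned}$$

As $a_0=0$ and $\bar z_{k_0}=y$, summation shows that

$$2\sum_j\langle c_j-b_{0,j},c_j-q\rangle\ge\|w_0-q\|^2-\|x-q\|^2+a_{k_0}(f(y)-f(q))+\sum_j\tfrac jLB(q,v_j). \tag{17}$$

Multiply (15) by $2$, apply (6) to its first term, and insert (16) and (17). The result is (13). □

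The mapping $U_i$ need not be evaluated at $y$. To control its residual there, we use (13) both at a solution and at $q=y$. Define

$$E_n=\|y_n-x_n\|^2+\omega_{n,0}k_{n,0}^2R_0(y_n)^2+\sum_{i=1}^m\omega_{n,i}k_{n,i}R_i(y_n)^2, \tag{18}$$

and, for $i\ge1$,

$$\sigma_i=\frac1{k_i}\sum_j\|A_ic_{i,j}\|^2,\qquad \epsilon_i=\frac1{k_i}\sum_j\langle A_ic_{i,j},c_{i,j}-y\rangle.$$

**Lemma 6.** *Let $p\in\Omega$. Every term of $\Delta(p)$ is nonnegative, every $\epsilon_i$ is nonnegative, and*

$$\sum_{i=1}^m\omega_ik_i\sigma_i\le\Delta(p),\qquad 2\sum_{i=1}^m\omega_ik_i\epsilon_i\le\Delta(p),\qquad E_n\le12\Delta(p). \tag{19}$$

*Proof.* Since $A_ip=0$, Lemma 1(ii) and (11) give $d_{i,j}(p)\ge\|A_ic_{i,j}\|^2$. Also, $f(y)\ge f(p)$ and $B\ge0$. Thus all terms of $\Delta(p)$ are nonnegative, and

$$\|y-x\|^2+\tfrac14\omega_0k_0^2R_0(y)^2+\sum_{i=1}^m\omega_ik_i\sigma_i\le\Delta(p). \tag{20}$$

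Taking $q=y$ in (13) and discarding nonnegative terms, we get

$$\sum_{i=1}^m\omega_ik_i(2\epsilon_i-\sigma_i)\le\|x-y\|^2.$$

Together with (20), this proves the first two inequalities in (19).

For $i\ge1$, the intervals $I_{i,j}$ have equal length, so $y=k_i^{-1}\sum_jc_{i,j}$. Hence

$$\epsilon_i=\frac1{k_i}\sum_j\langle A_ic_{i,j}-A_iy,c_{i,j}-y\rangle\ge\frac1{k_i}\sum_j\|A_ic_{i,j}-A_iy\|^2\ge0.$$

It follows that $R_i(y)^2=4\|A_iy\|^2\le8(\sigma_i+\epsilon_i)$. By (20) and the second inequality in (19), $E_n\le8\Delta(p)+4\Delta(p)$. □

**Lemma 7.** *For $p\in\Omega$,*

$$\begin{aligned}
&(2+\beta_n)\|x_{n+1}-p\|^2+(1-\rho)\beta_n\|y_n-p\|^2+\tfrac1{12}E_n\\
&\qquad\le(2+\rho\beta_n)\|x_n-p\|^2+2\langle\beta_n(Qp-p)-\alpha_np,\ y_n-p\rangle.
\end{aligned} \tag{21}$$

*Proof.* Put $g=\beta(Qp-p)-\alpha p$. Then

$$(\alpha+\beta)y-\beta Qx=(\alpha+\beta)(y-p)-\beta(Qx-Qp)-g.$$

Since $2\langle Qx-Qp,y-p\rangle\le\rho(\|x-p\|^2+\|y-p\|^2)$,

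$$2\langle(\alpha+\beta)y-\beta Qx,y-p\rangle\ge(2-\rho)\beta\|y-p\|^2-\rho\beta\|x-p\|^2-2\langle g,y-p\rangle.$$

By convexity,

$$(2+\beta)\|x_{n+1}-p\|^2\le(1+\beta)\|y-p\|^2+\sum_{i=0}^m\omega_i\|w_i-p\|^2.$$

Insert these two estimates into (13) with $q=p$, and use Lemma 6. □

**Theorem 8.** *Assume that $\Omega\ne\emptyset$ and that*

(C1) *$\beta_n\in(0,1]$, $\sum\beta_n=\infty$, and $\inf r_n>0$;*

(C2) *$\beta_n/(\omega_{n,0}k_{n,0}^2)\to0$ and $\beta_n/(\omega_{n,i}k_{n,i})\to0$ for $1\le i\le m$;*

(C3) *for some $\tau\in[0,\infty)$, either $\alpha_n/\beta_n\to\tau$ or $\sum|\alpha_n-\tau\beta_n|<\infty$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (9) converge strongly to the unique $x^*\in\Omega$ satisfying*

$$\langle Qx^*-(1+\tau)x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega, \tag{22}$$

*and $E_n\to0$. If, in addition, $\alpha_n\le\bar\tau\beta_n$ for all $n$, then for every $p\in\Omega$ and $n\ge0$,*

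$$E_n\le36D^2,\qquad D=\max\Big\{\|x_0-p\|,\ \frac{\|Qp-p\|+\bar\tau\|p\|}{1-\rho}\Big\}. \tag{23}$$

*Proof.* The set $\Omega$ is closed and convex, and (22) says that $x^*$ is a fixed point of the contraction $x\mapsto P_\Omega(Qx/(1+\tau))$. So $x^*$ exists and is unique. Put

$$u^*=Qx^*-(1+\tau)x^*,\qquad s_n=\|x_n-x^*\|^2,\qquad Y_n=\|y_n-x^*\|.$$

By (C3), we can write $|\alpha_n-\tau\beta_n|\,\|x^*\|=\beta_n\eta_n+\eta_n'$, where $\eta_n,\eta_n'\ge0$, $\eta_n\to0$, and $\sum\eta_n'<\infty$. Lemma 7 gives

$$\begin{aligned}
&(2+\beta_n)s_{n+1}+(1-\rho)\beta_nY_n^2+\tfrac1{12}E_n\\
&\qquad\le(2+\rho\beta_n)s_n+2\beta_n\langle u^*,y_n-x^*\rangle+2(\beta_n\eta_n+\eta_n')Y_n.
\end{aligned} \tag{24}$$

We first prove boundedness. Choose $M$ with $M\ge(\|u^*\|+\eta_n)^2/(1-\rho)^2$ and $M\ge1+24\eta_n'$ for all $n$. Young's inequality and $Y_n\le\sqrt{s_n}+\sqrt{E_n}$ give

$$2(\|u^*\|+\eta_n)Y_n\le(1-\rho)(Y_n^2+M),\qquad 2\eta_n'Y_n\le\eta_n'(s_n+M)+\tfrac1{24}E_n.$$

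Thus (24) implies

$$(2+\beta_n)s_{n+1}+\tfrac1{24}E_n\le(2+\beta_n+2\eta_n')\max\{s_n,M\}.$$

In particular, $\max\{s_{n+1},M\}\le(1+\eta_n')\max\{s_n,M\}$. Hence $\{s_n\}$ is bounded, and so are $\{E_n\}$ and $\{Y_n\}$.

Next, we claim that

$$\limsup\langle u^*,y_n-x^*\rangle\le0\quad\text{along every subsequence on which }E_n/\beta_n\text{ is bounded}. \tag{25}$$

On such a subsequence, (18) and (C2) give $R_i(y_n)\to0$ for all $i$. By Lemma 3, also $y_n-T_ry_n\to0$, where $r=\inf r_n$. By Lemma 1(iii) and the weak lower semicontinuity of $f$, all weak cluster points of this subsequence of $\{y_n\}$ lie in $\Omega$. Now (22) proves (25).

Put $\gamma_n=(1-\rho)\beta_n/(2+\beta_n)$, so that $\sum\gamma_n=\infty$. From (24),

$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\ell_n+\eta_n'Y_n,\qquad
\ell_n=\frac1{1-\rho}\Big(2\langle u^*,y_n-x^*\rangle+2\eta_nY_n-\frac{E_n}{12\beta_n}\Big).$$

Suppose that $\ell_n\ge c>0$ along a subsequence. Then $E_n/\beta_n$ is bounded along it, and (25) gives $\limsup\ell_n\le0$ there, a contradiction. Hence $\limsup\ell_n\le0$, and Lemma 4 yields $x_n\to x^*$.

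Now (24) gives $E_n\le24\beta_n\langle u^*,y_n-x^*\rangle+o(1)$. Suppose that $E_n\ge c>0$ along a subsequence. Along it, both $\beta_n$ and $\langle u^*,y_n-x^*\rangle$ are eventually bounded below by a positive constant. Then $E_n/\beta_n$ is bounded there, contradicting (25). Thus $E_n\to0$, and in particular $y_n\to x^*$.

Finally, suppose that $\alpha_n\le\bar\tau\beta_n$. The last term of (21) is then at most $(1-\rho)\beta_n(D^2+\|y_n-p\|^2)$, so

$$(2+\beta_n)\|x_{n+1}-p\|^2+\tfrac1{12}E_n\le(2+\rho\beta_n)\|x_n-p\|^2+(1-\rho)\beta_nD^2.$$

By induction, $\|x_n-p\|\le D$, and hence $E_n\le12(2+\beta_n)D^2\le36D^2$. □

**Corollary 9.** *Assume that $\Omega\ne\emptyset$. Take $\beta_n=1$, $r_n=r>0$, $\omega_{n,i}=1/(m+1)$, and $0\le\alpha_n\le\bar\tau$ with $\alpha_n\to\tau$. Let $k_{n+1,i}\ge2k_{n,i}$ for all $n$ and $i$, and put $K_{n,i}=\sum_{l=0}^nk_{l,i}$. Then $y_n$ converges strongly to the solution of (22), and with $D$ as in (23),*

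$$f(y_n)-f^*\le\frac{72(m+1)LD^2}{K_{n,0}^2},\qquad \|y_n-U_iy_n\|^2\le\frac{72(m+1)D^2}{K_{n,i}}\quad(1\le i\le m). \tag{26}$$

*Moreover, the left sides are $o(K_{n,0}^{-2})$ and $o(K_{n,i}^{-1})$, respectively.*

*Proof.* Conditions (C1)–(C3) hold, and $K_{n,i}\le2k_{n,i}$. Apply Theorem 8 and (18). □

*Remark 10.* Theorem 8 compares with [4, Theorems 27 and 28] as follows.

(a) The assumptions on the data are no stronger, and for $\tau=0$ the limit is the same. The scheme is different, even in the special case (10).

(b) If the weights are bounded away from zero, it suffices that $\beta_n>0$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\sum\alpha_n<\infty$, and $\inf r_n>0$. Nothing corresponds to conditions (H2)–(H8) of [4], and (C2) also admits vanishing weights. This part of the improvement is in the spirit of [5, 6]. The main gain is that all the rates (26) hold simultaneously, with unrelated counts. We claim no rate for $\|y_n-x^*\|$.

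(c) The scheme of [4] cannot satisfy the first bound in (26). Take $C=H=\mathbf R$, $T=S_i=I$, $F=h=0$, $Q=0$, $x_0=0$, and $f(x)=\frac\mu2(x-D)^2$ with $0<\mu\le L$. With its step $\lambda<2/L$ and its summable $\alpha_n$, that scheme satisfies

$$|x_{n+1}|\le(1+\lambda\alpha_n)^2(|x_n|+2\lambda\mu D).$$

Thus $|x_n|\le4n\Pi\mu D/L$, where $\Pi=\prod_j(1+\lambda\alpha_j)^2<\infty$. For given $n\ge1$, the choice $\mu=L/(8n\Pi)$ gives $f(x_n)-f^*\ge LD^2/(64\Pi n)$.

## 4. Applications

Systems of variational inequalities are covered directly. If $G:C\to H$ is $\kappa$-inverse strongly monotone and $0<\mu\le2\kappa$, then $P_C(I-\mu G)$ is nonexpansive, and its fixed points are the solutions of the variational inequality for $G$ on $C$. Finitely many such mappings may be included among the $S_i$, and (26) then bounds their residuals.

Our main application determines how often each operator must be evaluated to reach prescribed accuracies. Fix $m\ge1$, $C$, $x_0\in C$, $L$, $D$, and tolerances $\delta_0,\dots,\delta_m\in(0,D]$. An *instance* consists of a function $f$ as above and nonexpansive mappings $U_1,\dots,U_m:C\to C$ such that some $p\in\Gamma\cap\bigcap_i\mathrm{Fix}(U_i)$ satisfies $\|p-x_0\|\le D$.

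A *method* chooses queries deterministically from the previous answers. A query at a point of $C$ returns $(f,\nabla f)$ if it has type $0$, and the value of $U_i$ if it has type $i$. On every instance, the method must stop and return $x\in C$ with $R_i(x)\le\delta_i$ for $0\le i\le m$. Let $\nu_i$ be its worst-case number of queries of type $i$. Projections onto the known set $C$ are not counted. For $i\ge1$, put

$$\xi_i=\min\{\delta_j:0\le j\le m,\ j\ne i\}.$$

The symbol $\lesssim$ hides a factor depending only on $m$.

**Theorem 11.** *For every $C$, there is a method satisfying simultaneously*

$$\nu_0\lesssim\frac D{\delta_0},\qquad \nu_i\lesssim\frac{D^2}{\delta_i^2}\quad(1\le i\le m). \tag{27}$$

*If $C=H$, there is a method satisfying simultaneously*

$$\nu_0\lesssim\frac D{\delta_0},\qquad \nu_i\lesssim\frac{D^2}{\delta_i\max\{\delta_i,\xi_i\}}\quad(1\le i\le m). \tag{28}$$

*Proof.* It suffices to achieve $R_i\lesssim\delta_i$, since all tolerances can then be divided by a constant. Perform one iteration of (9) from $x=x_0$, with equal weights and $\alpha=\beta=0$. Lemmas 5 and 6 apply to arbitrary nonexpansive $U_i$ and give

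$$\Delta(p)\le2D^2,\qquad E_0\le24D^2,\qquad \|y-x\|\lesssim D,\qquad\|w_i-x\|\lesssim D. \tag{29}$$

The choices $k_0=\lceil D/\delta_0\rceil$ and $k_i=\lceil D^2/\delta_i^2\rceil$ prove (27).

Now let $C=H$. At most one index $i\ge1$ has $\delta_i<\xi_i$. If there is none, (28) is (27). Otherwise, let that index be $1$ and write $\xi=\xi_1$. Change $k_1$ to $\lceil D^2/(\delta_1\xi)\rceil$ and keep the other $k_i$. Then $R_i(y)\lesssim\delta_i$ for $i\ne1$. We will move $y$ by a distance $\lesssim\xi$ so as to obtain $R_1\lesssim\delta_1$.

Put $\bar a_i=k_i^{-1}\sum_jA_ic_{i,j}$ and $g_j=\nabla f(v_j)$. Since $P_C=I$, the first argument of the inner product in (14) vanishes. Integrating it and using (8), we find

$$y-x+\sum_{i=0}^m\omega_i(w_i-x)+\omega_0\sum_j\frac j{2L}g_j+\sum_{i=1}^m\omega_ik_i\bar a_i=0. \tag{30}$$

By (19) and (29), $k_i\|\bar a_i\|\le k_i\sqrt{\sigma_i}\lesssim D\sqrt{k_i}$. Since $\nabla f(p)=0$, Lemma 2 and (12) give $\sum_jj\|g_j\|^2\lesssim L^2D^2$. By the Cauchy–Schwarz inequality, $\|\sum_jjg_j\|\lesssim LDk_0$. Therefore (30) yields

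$$k_1\|\bar a_1\|\lesssim D\Big(1+k_0+\sum_{i\ge2}\sqrt{k_i}\Big)\lesssim\frac{D^2}\xi.$$

Together with (19), this shows that

$$\|\bar a_1\|\lesssim\delta_1,\qquad\epsilon_1\lesssim\delta_1\xi. \tag{31}$$

Let $\gamma=\xi/\delta_1>1$ and $V=I-A_1$, which is nonexpansive. The contraction $u\mapsto(y+\gamma Vu)/(1+\gamma)$ has a fixed point $u$, and $u+\gamma A_1u=y$. This point is used only in the analysis. Averaging the inequalities $\langle A_1u-A_1c_{1,j},u-c_{1,j}\rangle\ge0$ over $j$ gives

$$\langle A_1u-\bar a_1,u-y\rangle\ge-\epsilon_1.$$

Hence $\|A_1u\|^2\le\|\bar a_1\|\|A_1u\|+\epsilon_1/\gamma$. By (31),

$$\|A_1u\|\lesssim\delta_1,\qquad\|u-y\|\lesssim\xi. \tag{32}$$

We finish with $l=\lceil\gamma\rceil$ Halpern steps, estimated as in [7]:

$$u_0=y,\qquad u_j=\frac2{j+2}y+\frac j{j+2}Vu_{j-1}\quad(j\ge1).$$

Induction gives $\|u_j-u\|\le\|y-u\|+j\|A_1u\|$. By (32), both $\|u_l-y\|$ and $M:=\max_{j\le l}\|y-Vu_j\|$ are $\lesssim\xi$. For $0\le j\le l$,

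$$\|u_{j+1}-u_j\|\le\frac j{j+2}\|u_j-u_{j-1}\|+\frac{2M}{(j+2)(j+3)},$$

where the first term is absent for $j=0$. Multiplying by $(j+1)(j+2)$ and summing gives $\|u_{l+1}-u_l\|\le2M/(l+2)$. Consequently,

$$\tfrac12R_1(u_l)\le\|u_l-u_{l+1}\|+\|u_{l+1}-Vu_l\|\le\frac{4M}{l+2}\lesssim\delta_1.$$

For $i\ge2$, we have $R_i(u_l)\le R_i(y)+2\|u_l-y\|\lesssim\delta_i$. Lemma 2 gives $\|\nabla f(y)\|\le LR_0(y)$, and then $R_0(u_l)\le R_0(y)+\|u_l-y\|\lesssim\delta_0$.

The method returns $u_l$. Its additional cost is $l\le2D^2/(\delta_1\xi)$ evaluations of $U_1$. □

**Theorem 12.** *Let $H$ be infinite-dimensional. If $C$ is a closed half-space with $x_0$ on its boundary, every method satisfies*

$$\nu_0+1\ge\frac D{2\delta_0},\qquad\nu_i+1\ge\frac{D^2}{4\delta_i^2}\quad(1\le i\le m). \tag{33}$$

*If $C=H$, every method satisfies*

$$\nu_0+1\ge\frac D{2\delta_0},\qquad\nu_i+1\ge\frac{D^2}{4\delta_i\max\{\delta_i,\xi_i\}}\quad(1\le i\le m). \tag{34}$$

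*Each bound holds however many queries of the other types are made.*

*Proof.* We may assume that $x_0=0$. Fix a unit vector $e_0$, chosen in the half-space case so that $C=\{x:\langle x,e_0\rangle\ge0\}$. Fix a type $i$ with $\nu_i<\infty$, and put $l=\nu_i+1$ and $\kappa=D/\sqrt l$. We will choose $e_1,\dots,e_l$ so that $e_0,\dots,e_l$ are orthonormal. Write $x^{(j)}=\langle x,e_j\rangle$ and $p=\kappa\sum_{j=1}^le_j$. Then $p\in C$ and $\|p\|=D$.

If $i=0$, take every $U_j=I$ and

$$f(x)=\frac L8\Big[(x^{(1)}-\kappa)^2+\sum_{j=1}^{l-1}(x^{(j+1)}-x^{(j)})^2\Big]. \tag{35}$$

This function is convex, has an $L$-Lipschitz gradient, and vanishes at $p$.

If $i\ge1$, define for $s\in(0,1]$

$$Ux=\kappa e_1+\sum_{j=1}^{l-1}x^{(j)}e_{j+1}+\big[s(\kappa-x^{(l)})+(1-s^2)x^{(0)}\big]e_0, \tag{36}$$

and take $U_i=P_CU$. The mapping $U$ is nonexpansive because $s^2+(1-s^2)^2\le1$, and $Up=p$. Choose the remaining data as follows.

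- On the half-space, take $s=1$, $U_j=I$ for $j\ne i$, and $f(x)=L\delta_0^2x^{(0)}/(2\delta_i)$. Then $R_0(x)\le\delta_0$ forces $x^{(0)}\le\delta_i$.
- On $H$, take $s^2=\delta_i/\max\{\delta_i,\xi_i\}$, $U_jx=x-x^{(0)}e_0$ for $j\ne i$, and $f(x)=\frac L2(x^{(0)})^2$. Then $R_j(x)=|x^{(0)}|$ for all $j\ne i$, so an admissible output has $|x^{(0)}|\le\xi_i$.

In both cases $p$ is a common solution, the remaining data do not involve $e_1,\dots,e_l$, and an admissible output satisfies $s^2x^{(0)}\le\delta_i$.

We now choose the vectors while the method runs. By adding dummy queries, assume that it makes exactly $l-1$ queries $q_1,\dots,q_{l-1}$ of type $i$, and call its output $q_l$. When $q_j$ is announced, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to $q_1,\dots,q_j$. Then $q_j$ is orthogonal to all of $e_j,\dots,e_l$. By (35) and (36), the answer at $q_j$ depends only on $q_j$ and the vectors already chosen. All answers are therefore consistent with the final instance, and the output $x=q_l$ has $x^{(l)}=0$.

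If $i=0$, the $l$ differences in (35) sum to $-\kappa$. Thus $f(x)\ge L\kappa^2/(8l)$, which gives $\delta_0\ge D/(2l)$.

If $i\ge1$, the projection $P_C$ does not decrease the $e_0$-coordinate, so

$$\delta_i\ge\langle U_ix-x,e_0\rangle\ge s\kappa-s^2x^{(0)}\ge s\kappa-\delta_i.$$

Hence $l=D^2/\kappa^2\ge s^2D^2/(4\delta_i^2)$, which is the required bound in both cases. □

*Remark 13.* Up to constants depending on $\zeta$, the lower bounds also apply to $T$ and to the resolvent $T_r$ with fixed $r$. Each mapping in the proof is the restriction of a nonexpansive $W:H\to H$ with $W(C)\subset C$, so it may serve as $T$.

For the resolvent, note that $J=\frac34I+\frac14W$ is a firmly nonexpansive bijection of $H$ with Lipschitz inverse. Hence $G=(J^{-1}-I)/r$ is monotone and Lipschitz. The bifunctions $F(x,y)=\langle Gx,y-x\rangle$ and $h=0$ satisfy the standing assumptions, and $T_r=J$ on $C$. These substitutions multiply the residual by $1-\zeta$ and $1/4$, respectively. Thus none of the exponents in (26) can be improved.

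*Remark 14.* Let $C=H$ be infinite-dimensional, let $m=1$, and allow $O(n)$ queries of each type. By Theorems 11 and 12, worst-case errors $R_0=O(n^{-a})$ and $R_1=O(n^{-b})$, with $a,b\ge0$, are attainable exactly when

$$a\le1\quad\text{and}\quad b+\min\{a,b\}\le1.$$

So a residual of order $n^{-1/2}$ is compatible with an objective error of order $n^{-2}$. Any residual exponent $b>1/2$ limits the objective guarantee to order $n^{-2(1-b)}$, which is slower than that of the unaccelerated gradient method.
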